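# False Convergence and Sharp Step-Size Floors for Inertial Spectral Projection Methods on Pseudomonotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial spectral projection method NISPM of Awwal et al. is stated to converge on every solvable Lipschitz pseudomonotone system with convex constraints. We show that it can converge to a non-solution even when all its directions are descent directions and all its line searches succeed. With zero inertia and the other published parameters, this happens on an explicit rational map from every starting point outside a disc. Under mild conditions that include the published inertia, it happens for open sets of smooth maps and starting points in every dimension $n\ge2$.

We then determine, for a class of Barzilai–Borwein-type rules, exactly which prescribed lower bounds $\delta_k\in[0,1]$ on the spectral parameter restore convergence. If the rule can vanish, the necessary and sufficient condition is $\sum\delta_k^2=\infty$. For problems with a solution interior to the constraint set, and square-summable inertia, the condition weakens to $\sum\delta_k=\infty$ precisely when the rule vanishes only at obtuse secant angles.

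*2020 Mathematics Subject Classification.* 90C30; 65H10; 90C56

*Keywords.* spectral projection method, pseudomonotone map, inertial step, safeguard, counterexample

## 1. Introduction

Let $Q\subset\mathbb R^n$ be closed and convex, and let $\Omega:\mathbb R^n\to\mathbb R^n$ be continuous. We study the problem

$$\Omega(z)=0,\qquad z\in Q. \tag{1}$$

Spectral methods for (1) search along $p_k=-\mu_k\Omega(z_k)$. The scalar $\mu_k$ is computed from a difference $s$ of two points and the difference $\gamma$ of their images. The basic choices are

$$r^{BB1}=\frac{\|s\|^2}{s^T\gamma},\qquad r^{BB2}=\frac{s^T\gamma}{\|\gamma\|^2},\qquad r=\frac{\|s\|}{\|\gamma\|}. \tag{2}$$

The first two are due to Barzilai and Borwein [2], and the third was studied by Dai, Al-Baali and Yang [3]. Zhang and Zhou [4] combined a spectral direction with the hyperplane projection of Solodov and Svaiter [5] to solve monotone equations. Yu et al. [6] added convex constraints.

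Convergence proofs for such methods normally keep the parameter a fixed distance from zero. La Cruz, Martínez and Raydan [7] confine its absolute value to a fixed interval. In [4, 6], a positive multiple of $s$ is added to $\gamma$ and monotonicity is used. Shifts and truncations remain in use in recent work such as [8]. Without a line search, the Barzilai–Borwein iteration can cycle, as Burdakov, Dai and Huang [9] showed. The hyperplane projection rules out cycling, but it does not by itself prevent the steps from dying out.

## 2. Motivation

Awwal et al. [1] use neither a shift nor a lower truncation. Their method, NISPM, forms $s$ and $\gamma$ at inertial points and takes

$$\mu=\min\{r+r^{BB1}-r^{BB2},\ \mu_{\max}\}.$$

Theorem 3.6 of [1] asserts that $\liminf\|\Omega(z_k)\|=0$ whenever (1) is solvable and $\Omega$ is Lipschitz and *pseudomonotone*, meaning that

$$\Omega(y)^T(x-y)\ge0\ \Longrightarrow\ \Omega(x)^T(x-y)\ge0\qquad(x,y\in\mathbb R^n).$$

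Write $c=\cos(s,\gamma)=s^T\gamma/(\|s\|\|\gamma\|)$. Then

$$r+r^{BB1}-r^{BB2}=r\,\Phi_0(c),\qquad \Phi_0(c)=1+\frac1c-c. \tag{3}$$

Throughout, $\kappa=(\sqrt5-1)/2$, so that $1-\kappa^2=\kappa$. The function $\Phi_0$ is positive on $[-1,-\kappa)$, zero at $-\kappa$, and negative on $(-\kappa,0)$. The lower bound on $\mu$ in [1, Remark 3.3] uses $c>0$, which pseudomonotonicity does not provide.

This raises two questions. Is the theorem true for runs in which $\mu_k$ stays positive? If not, how fast may a lower bound on $\mu_k$ decay without losing convergence?

Theorems 4.1 and 4.2 answer the first question in the negative: the points at which the secant cosine equals $-\kappa$ can attract the iterates. Taking absolute values, or restarting when $\mu_k\le0$, therefore does not repair the method.

Theorem 3.8 answers the second question for every rule in Definition 3.3. Conditions on sums of diminishing steps are familiar from projection and extragradient methods [10, 11], and the sufficiency of $\sum\delta_k^2=\infty$ follows from the standard argument of [5]. To our knowledge, the following are new:

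- the stable false convergence;
- the weaker condition $\sum\delta_k=\infty$ for rules that vanish only at obtuse angles, given an interior solution and square-summable inertia;
- the construction showing that both conditions are sharp for those rules.

Section 3 gives the algorithm and the convergence results. Section 4 contains the counterexamples, and Section 5 concludes.

## 3. The Safeguarded Algorithm and its Convergence Results

**Assumption 3.1.** The set $Q$ is closed and convex, $\Omega$ is pseudomonotone and $L$-Lipschitz on $\mathbb R^n$, and (1) has a solution.

**Assumption 3.2.** The parameters satisfy $0<\ell<2$, $\sigma,\rho\in(0,1)$, $\zeta>0$, $t\ge1$, $2\le\mu_{\max}<\infty$, $\beta_k\in[0,1]$, and

$$b:=\inf_{k\ge1}(1+\beta_k-\beta_{k-1})>0.$$

Note that $b\le1$. The condition $b>0$ holds whenever $\sup\beta_k<1$. Assumption 3.2 also covers the values used in the experiments of [1]:

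$$\ell=1.99,\quad\sigma=10^{-4},\quad\rho=0.5,\quad\zeta=1,\quad t=2,\quad\mu_{\max}=10^{30},\quad\beta_k=(k+1)^{-2}.$$

Any formula in $(s,\gamma)$ that is orthogonally invariant and positively homogeneous of degrees $1$ in $s$ and $-1$ in $\gamma$ has the form $r\Phi(c)$. This suggests the following class.

**Definition 3.3.** A *rule* is a lower semicontinuous function $\Phi:[-1,1]\to[0,\infty]$ that is continuous on $[-1,0]$ and positive on $(0,1]$. Its zero set, a compact subset of $[-1,0]$, is denoted by $Z$. A *floor* is a prescribed sequence $\delta_k\in[0,1]$, $k\ge1$.

**Algorithm 1.**

*Input:* $z_{-1},z_0\in Q$, a rule, a floor, and parameters as in Assumption 3.2.

*Step 0.* Put $k=0$, $\mu_0=1$ and $w_0=z_0+\beta_0(z_0-z_{-1})$.

*Step 1.* Stop if $\Omega(z_k)=0$. Otherwise put $p_k=-\mu_k\Omega(z_k)$.

*Step 2.* Let $\theta_k$ be the first of $\zeta,\zeta\rho,\zeta\rho^2,\dots$ for which $v_k=z_k+\theta_kp_k$ satisfies

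$$-\Omega(v_k)^Tp_k\ge\sigma\theta_k\|p_k\|^2\min\{1,\|\Omega(v_k)\|^{1/t}\}. \tag{4}$$

*Step 3.* Stop if $\Omega(v_k)=0$. Otherwise let $P_k$ be the orthogonal projector onto the span of $\Omega(v_k)$, let $\Gamma_Q$ be the projection onto $Q$, and put

$$\tilde z_k=z_k-\ell P_k(z_k-v_k),\qquad z_{k+1}=\Gamma_Q(\tilde z_k).$$

*Step 4.* Put $w_{k+1}=z_{k+1}+\beta_k(z_{k+1}-z_k)$, $s_k=w_{k+1}-w_k$ and $\gamma_k=\Omega(w_{k+1})-\Omega(w_k)$. Let $r_k=\|s_k\|/\|\gamma_k\|$ and $c_k=\cos(s_k,\gamma_k)$. If $\gamma_k=0$, take $r_k=1$ and $c_k=0$.

*Step 5.* Put

$$\mu_{k+1}=\min\{\mu_{\max},\ \max\{\delta_{k+1},\ r_k\Phi(c_k)\}\}, \tag{5}$$

increase $k$ by one, and return to Step 1.

**Remark 3.4.** NISPM with zero tolerance is obtained by replacing (5) with $\mu_{k+1}=\min\{\mu_{\max},r_k\Phi_0(c_k)\}$. A run that stops has found a zero of $\Omega$, although, as in [1], a zero $v_k$ need not lie in $Q$. We call Algorithm 1 *convergent* on a class of problems if every infinite run on such a problem converges to a solution of (1).

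**Remark 3.5.** Put $g_k=\Omega(z_k)$, $\tau_k=\theta_k\mu_k$, $\Delta_k=z_{k+1}-z_k$ and $\beta_{-1}=\beta_0$. Then

$$s_k=(1+\beta_k)\Delta_k-\beta_{k-1}\Delta_{k-1}. \tag{6}$$

If $\mu_k=0$, the first trial in Step 2 is accepted. If $\mu_k>0$ and $v=z_k+\theta p_k$, then $-\Omega(v)^Tp_k\ge(\mu_k^{-1}-L\theta)\|p_k\|^2$. Hence $\theta$ is accepted whenever

$$\theta\mu_k\big(L+\sigma\min\{1,\|\Omega(v)\|^{1/t}\}\big)\le1. \tag{7}$$

The line search therefore ends, and

$$\min\{\zeta\mu_k,\ \rho/(L+\sigma)\}\le\tau_k\le\zeta\mu_k. \tag{8}$$

Since $\|P_kg_k-g_k\|\le\|g_k-\Omega(v_k)\|$, we also have

$$\|\tilde z_k-z_k+\ell\tau_kg_k\|\le\ell L\tau_k^2\|g_k\|,\qquad\|\Delta_k\|\le\ell\tau_k\|g_k\|. \tag{9}$$

These facts apply to NISPM as long as $\mu_k>0$.

**Lemma 3.6.** *Under Assumptions 3.1 and 3.2, suppose that an infinite run of Algorithm 1 does not converge to a solution. Then $\{z_k\}$ is bounded, $\inf\|g_k\|>0$, $\tau_k=\zeta\mu_k$ for large $k$, and $\sum\mu_k^2<\infty$.*

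*Proof.* We follow [5]. Let $z^*$ be any solution. Pseudomonotonicity and (4) give

$$\Omega(v_k)^T(z_k-z^*)\ge\Omega(v_k)^T(z_k-v_k)\ge0.$$

Expanding the square, we obtain

$$\|z_{k+1}-z^*\|^2\le\|\tilde z_k-z^*\|^2\le\|z_k-z^*\|^2-\ell(2-\ell)\|P_k(z_k-v_k)\|^2. \tag{10}$$

Thus $z_k$, $v_k$ and $\Omega(v_k)$ are bounded, and $\sum\|P_k(z_k-v_k)\|^2<\infty$. If $\inf\|g_k\|=0$, some cluster point is a solution, and (10) makes the whole sequence converge to it. So $\inf\|g_k\|>0$.

Choose $C\ge1$ with $\|\Omega(v_k)\|\le C$ for all $k$. The minimum in (4) is at least $\|\Omega(v_k)\|/C$, so

$$\|P_k(z_k-v_k)\|\ge\sigma\tau_k^2\|g_k\|^2/C.$$

Hence $\tau_k\to0$. By (9), $\|P_k(z_k-v_k)\|\ge\tau_k(1-L\tau_k)\|g_k\|$, so $\sum\tau_k^2<\infty$. Finally, (8) gives $\tau_k=\zeta\mu_k$ for large $k$. □

The next lemma improves square summability to summability. The idea is that, at an obtuse secant angle, the residual cannot turn without growing.

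**Lemma 3.7.** *In the situation of Lemma 3.6, suppose also that $0\notin Z$, that $\sum\beta_k^2<\infty$, and that some solution lies in the interior of $Q$. Then $\sum\mu_k<\infty$.*

*Proof.* Put $G_k=\Omega(w_k)$. By (9), $G_k=g_k+O(\tau_{k-1})$. So $\|G_k\|$ is bounded and, for large $k$, bounded away from zero.

***Claim 1:*** *$s_k=-\ell\tau_kG_k+e_k$ with $\sum\|e_k\|<\infty$.*

Let $Q$ contain the closed ball of radius $d>0$ about a solution $z^*$. The vector $n_k=\tilde z_k-z_{k+1}$ is normal to $Q$ at $z_{k+1}$, so $n_k^T(z_{k+1}-z^*)\ge d\|n_k\|$. This gives the usual interior-ball estimate (compare [12])

$$\|z_{k+1}-z^*\|^2\le\|\tilde z_k-z^*\|^2-2d\|n_k\|.$$

With (10), it follows that $\sum\|n_k\|<\infty$. By (6) and (9),

$$\|e_k\|=O\big(\|n_k\|+\tau_k^2+\tau_k\tau_{k-1}+\beta_k\tau_k+\beta_{k-1}\tau_{k-1}\big),$$

which is summable by the Cauchy–Schwarz inequality.

***Claim 2:*** *$\sum\|\gamma_k\|<\infty$.*

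Choose $a\in(0,1)$ with $Z\cap[-a,1]=\emptyset$. By lower semicontinuity, $\Phi$ is bounded away from zero on $[-a,1]$. Since $r_k\ge\min\{1,1/L\}$ and $\mu_k\to0$, we have $c_k<-a$ for large $k$. In particular, $s_k$ and $\gamma_k$ are then nonzero.

Consider such a $k$. If $\|e_k\|\le a\|s_k\|/4$, then

$$\ell\tau_kG_k^T\gamma_k=(e_k-s_k)^T\gamma_k\ge\tfrac34a\|s_k\|\|\gamma_k\|,\qquad \ell\tau_k\|G_k\|\le\tfrac54\|s_k\|.$$

Consequently

$$\|G_{k+1}\|\ge\|G_k\|+\frac{G_k^T\gamma_k}{\|G_k\|}\ge\|G_k\|+\frac a2\|\gamma_k\|.$$

For the other large $k$, we have $\|\gamma_k\|\le4L\|e_k\|/a$, which is summable, and $\|G_{k+1}\|\ge\|G_k\|-\|\gamma_k\|$. Summing these inequalities proves the claim, because $\|G_k\|$ is bounded.

By Claim 2, $G_k\to G\ne0$. For large $k$, Claim 1 gives

$$G^T(w_{k+1}-w_k)\le-\tfrac12\ell\tau_k\|G\|^2+\|G\|\|e_k\|.$$

Since $\{w_k\}$ is bounded, $\sum\tau_k<\infty$, and hence $\sum\mu_k<\infty$. □

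**Theorem 3.8.** *Fix a rule, a floor, and parameters satisfying Assumption 3.2.*

**(a)** *Algorithm 1 is convergent on the class of all problems satisfying Assumption 3.1 if and only if $Z=\emptyset$ or $\sum\delta_k^2=\infty$.*

**(b)** *Suppose that $\sum\beta_k^2<\infty$. Algorithm 1 is convergent on the subclass of problems with a solution in the interior of $Q$ if and only if one of the following holds:*

- *$Z=\emptyset$;*
- *$0\notin Z$ and $\sum\delta_k=\infty$;*
- *$\sum\delta_k^2=\infty$.*

*In both parts, when the condition fails there is a counterexample with $n=2$.*

*Proof of sufficiency.* If $Z=\emptyset$, then $\Phi$, and hence $\mu_k$, is bounded away from zero. In all cases $\mu_k\ge\delta_k$. An infinite run that does not converge to a solution would therefore contradict Lemma 3.6 or Lemma 3.7. □

Necessity is proved in Section 4.3. Table 1 lists some special cases. At $c=0$ we give $1/|c|$ and $|\Phi_0|$ the value $\infty$, and $\max\{\Phi_0,0\}$ the value $0$, as continuity on $[-1,0]$ requires.

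**Table 1: Necessary and sufficient conditions on the floor**

| Parameter | $\Phi(c)$ | $Z$ | Class (a) | Class (b) |
|---|---|---|---|---|
| $r$ | $1$ | $\emptyset$ | none | none |
| $\lvert r^{BB1}\rvert$ | $1/\lvert c\rvert$ | $\emptyset$ | none | none |
| absolute value of (3) | $\lvert\Phi_0\rvert$ | $\{-\kappa\}$ | $\sum\delta_k^2=\infty$ | $\sum\delta_k=\infty$ |
| positive part of (3) | $\max\{\Phi_0,0\}$ | $[-\kappa,0]$ | $\sum\delta_k^2=\infty$ | $\sum\delta_k^2=\infty$ |
| $\lvert r^{BB2}\rvert$ | $\lvert c\rvert$ | $\{0\}$ | $\sum\delta_k^2=\infty$ | $\sum\delta_k^2=\infty$ |

## 4. A Collection of Counterexamples

We identify $\mathbb R^2$ with $\mathbb C$ when convenient. The orthogonal projection of $x$ onto the real span of $h\ne0$ is then $h\operatorname{Re}(x/h)$.

### 4.1. A circle of false limits

Take $Q=\mathbb C$ and

$$\Omega(z)=\frac{\omega z}{1+|z|^2},\qquad\omega=1+\tfrac54i. \tag{11}$$

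This is a positive function times a strongly monotone linear map, so it is pseudomonotone. It is $|\omega|$-Lipschitz, and its only zero is $0$. Put

$$R=\left(\frac{4+5\sqrt\kappa}{4-5\sqrt\kappa}\right)^{1/2}\approx10.70.$$

**Theorem 4.1.** *Apply NISPM to (11) with $\ell=1.99$, $\zeta=1$, $\beta_k=0$, and any other parameters allowed by Assumption 3.2. For every $z_0$ with $|z_0|\ge13$, the run is infinite, all $\mu_k$ are positive, and $z_k$ converges R-linearly to a point of the circle $|z|=R$. In particular,*

$$\|\Omega(z_k)\|\to|\omega|R/(1+R^2)\approx0.148.$$

*Proof.* Put

$$y_*=R^{-2}\in(0.0087,0.0088),\qquad y_k=|z_k|^{-2},\qquad Y_k=y_*-y_k,\qquad\xi_k=\frac{\tau_k}{1+|z_k|^2}.$$

We show by induction that

$$0<\xi_k\le3Y_k. \tag{12}$$

This holds for $k=0$, because $\xi_0\le y_0\le1/169<3y_*/4$. Assume (12), drop the index $k$, and use primes for the index $k+1$. Note that $\xi<0.027$.

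***Claim 1:*** *$0.85Y\le Y'\le Y-3.7y\xi$.*

We have $v=z(1-\xi\omega)\ne0$, and $\Omega(v)$ is a positive multiple of $\omega v$. Step 3 gives

$$z'=z(1-q),\qquad q=\frac{\ell\xi\omega}{1+iu},\qquad u=\frac{5\xi}{4(1-\xi)}\le0.035.$$

Thus $|q|\le3.2\xi$ and $1.99\xi\le\operatorname{Re}q\le2.1\xi$. It follows that

$$1-4.2\xi\le|1-q|^2\le1-3.7\xi,\qquad1-2.1\xi\le|1-q/2|^2\le1. \tag{13}$$

Since $y'=y/|1-q|^2$, we get $3.7y\xi\le y'-y\le0.05\xi$. Together with (12), this proves the claim.

***Claim 2:*** *$c=-\cos\Theta$, where $0.6Y\le\arccos\kappa-\Theta\le1.3Y$.*

Let $m=(z+z')/2$, $s=z'-z$ and $\lambda=(1+|z|^2)^{-1}$. Define

$$\alpha=\arg\omega,\qquad\psi=\arg(-s/m),\qquad\nu=\frac{1+|s|^2/4}{|m|^2}=\frac{y+|q|^2/4}{|1-q/2|^2}.$$

We have $\gamma=\omega\big(\tfrac12(\lambda+\lambda')s+(\lambda'-\lambda)m\big)$, where

$$\tfrac12(\lambda+\lambda')=\lambda\lambda'(1+|m|^2+|s|^2/4),\qquad\lambda'-\lambda=-\lambda\lambda'(s\bar m+\bar sm).$$

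Therefore

$$-\gamma/s=\lambda\lambda'|m|^2\,\omega\,(e^{-2i\psi}-\nu). \tag{14}$$

So $c=-\cos\Theta(\psi,\nu)$, with

$$\Theta(\psi,\nu)=2\psi-\alpha+\arg(1-\nu e^{-2i\psi}).$$

Since $\tan\Theta(\alpha,\nu)=\frac54\cdot\frac{1+\nu}{1-\nu}$, the definition of $R$ gives $\Theta(\alpha,y_*)=\arccos\kappa$.

By (13), $0\le\nu-y\le0.1\xi$, so $0.7Y\le y_*-\nu\le Y$. From $-s/m=\ell\xi\omega/(1+iu-\ell\xi\omega/2)$ we obtain

$$\tan(\alpha-\psi)=\frac{1.25\,\xi\,(0.005+0.995\xi)}{(1-\xi)(1-0.995\xi)}.$$

Hence $0\le\alpha-\psi\le0.043\xi\le0.13Y$.

On the rectangle $\alpha-0.002\le\psi\le\alpha$, $0\le\nu\le0.01$, we have $\sin2\psi\ge0.97$ and $\cos2\psi<0$. There $1\le|1-\nu e^{-2i\psi}|\le1.01$, and

$$\partial_\nu\Theta=\frac{\sin2\psi}{|1-\nu e^{-2i\psi}|^2}\in[0.9,1],\qquad|\partial_\psi\Theta-2|\le\frac{2\nu}{1-\nu}\le0.1.$$

The mean value theorem proves the claim.

Now $\Phi_0(-\cos\Theta)=1-\sec\Theta+\cos\Theta$ vanishes at $\arccos\kappa$. Its derivative $-\sin\Theta\,(1+\sec^2\Theta)$ lies in $[-2.85,-2]$ on $[\pi/4,\arccos\kappa]$. By (14),

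$$\lambda'r=\frac{1+y}{|\omega|\,|1-q/2|^2\,|e^{-2i\psi}-\nu|}\in[0.6,0.67].$$

The two claims therefore give

$$0.7Y\le\lambda'r\,\Phi_0(c)\le2.5Y\le3Y'.$$

Thus $\mu'>0$. The cap and the line search can only reduce $\xi'$ below $\lambda'r\Phi_0(c)$, so (12) holds at $k+1$.

By (8) and $|z'|\le|z_0|$, we also have $\xi'\ge\min\{0.7Y,a\}$, where $a>0$ does not depend on $k$. Hence $\xi_k\ge\min\{0.7,a\}Y_k$ for $k\ge1$. Claim 1 and $y_k\ge y_0$ show that $Y_k\to0$ geometrically. Finally, $|\Delta_k|\le3.2|z_0|\xi_k\le9.6|z_0|Y_k$, which proves R-linear convergence. □

The same formula works on $\mathbb C^d$, because the run stays in the complex line through $z_0$.

### 4.2. Stable failure with inertia

Recall that $\Omega$ is *strongly pseudomonotone* if, for some $a>0$, the inequality $\Omega(y)^T(x-y)\ge0$ implies $\Omega(x)^T(x-y)\ge a\|x-y\|^2$.

**Theorem 4.2.** *Let $n\ge2$ and $Q=\mathbb R^n$, and fix parameters satisfying Assumption 3.2. There exist*

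- *a $C^\infty$, Lipschitz, strongly pseudomonotone map $\Omega_0$ with a unique zero,*
- *a closed ball $B$, and*
- *an open set $U\subset\mathbb R^n\times\mathbb R^n$ that meets the diagonal,*

*with the following property. For every $\Omega$ sufficiently close to $\Omega_0$ in $C^2(B)$ and every $(z_{-1},z_0)\in U$, NISPM has $\mu_k>0$ and $\theta_k=\zeta$ for all $k$, and $z_k$ converges R-linearly to a point at which $\Omega\neq0$.*

*Proof.* Let $e_1,\dots,e_n$ be the standard basis, and put

$$J=\begin{pmatrix}-\kappa&-(1+\kappa)/\sqrt\kappa\\ \sqrt\kappa&1\end{pmatrix}\oplus I_{n-2},\qquad M(u,A)=\frac{\|u\|}{\|Au\|}\Phi_0(\cos(u,Au)).$$

The function $M$ is smooth near $(e_1,J)$ and is unchanged when $u$ is multiplied by a nonzero scalar. Since $\|Je_1\|=1$ and $\cos(e_1,Je_1)=-\kappa$, we have $M(e_1,J)=0$.

The derivative of $\cos(u,Ju)$ at $e_1$ in the direction $e_2$ is

$$J_{12}+J_{21}+\kappa(Je_1)^TJe_2=\kappa J_{12}+(1+\kappa)\sqrt\kappa=0.$$

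The other partial derivatives vanish by homogeneity and the block structure. Thus

$$\nabla_uM(e_1,J)=0. \tag{15}$$

This is what makes the example insensitive to the way inertia turns the secant.

For small $h>0$, define

$$F_h(x)=e_1+Jx-\tfrac12hx_1^2e_2.$$

For a map $F$ near $F_h$, put $m_F(x)=M(F(x),DF(x))$. Using (15) and $\Phi_0'(-\kappa)=-(1+\kappa^{-2})$, we find

$$m_{F_h}(0)=0,\qquad\nabla m_{F_h}(0)=ahe_1,\qquad a=(1+\kappa^{-2})\kappa^{3/2}\in(1.7,1.8).$$

***Claim 1:*** *Near $0$, the map $F_h$ agrees with a smooth, Lipschitz, strongly pseudomonotone map $\tilde F$ that has a unique zero.*

Write $e^{2x_1}F_h(x)=e_1+Ax+E(x)$, where $A=J+2e_1e_1^T$, $E(0)=0$ and $DE(0)=0$. The symmetric part of $A$ is positive definite, because $2-\kappa>1/(4\kappa)$.

Let $\chi$ be smooth, compactly supported, and equal to $1$ near $0$. The derivative of $\chi(x/d)E(x)$ is uniformly $O(d)$. For small $d>0$, the map

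$$G(x)=e_1+Ax+\chi(x/d)E(x)$$

is therefore strongly monotone, and it has a unique zero. Take $\tilde F(x)=e^{-2x_1\chi(x/d)}G(x)$. The scalar factor is bounded below by a positive constant, so $\tilde F$ is strongly pseudomonotone. It is affine outside a compact set, hence Lipschitz. This proves the claim.

Choose a closed ball $B$ about $0$ on which $\tilde F=F_h$. Choose it, and a $C^2(B)$-neighbourhood $\mathcal V$ of $F_h$, so small that every $F\in\mathcal V$ satisfies on $B$

$$\|F-e_1\|+\|DF-J\|\le h,\qquad\|D^2F\|\le2h,$$

$$h\le\nabla m_F^Tu\le\tfrac52h\qquad\text{whenever }\|u-e_1\|\le\tfrac14. \tag{16}$$

Set $\eta=b/20$, $\Omega_0=\varepsilon\tilde F$ and $\Omega=\varepsilon F$. Below, the constants in $O(\cdot)$ do not depend on $h$, $\varepsilon$, $F$ or $k$. We fix $h$ small first, with $3\zeta\ell h\le\eta$, and then take $\varepsilon$ small in terms of $h$ and $B$.

Write $\xi_k=\varepsilon\zeta\mu_k$ and $m_k=\zeta m_F(z_k)$. At $x^\varepsilon=\varepsilon e_1/(ah)$, we have $m_{F_h}(x^\varepsilon)/\varepsilon\to1$ as $\varepsilon\to0$. Once $\varepsilon$ is fixed, we can therefore shrink $\mathcal V$ and choose a small neighbourhood $U$ of $(x^\varepsilon,x^\varepsilon)$ so that $|\xi_0-m_0|\le\eta m_0$ and $\|\Delta_{-1}\|\le\xi_0^2$.

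***Claim 2:*** *For all $k\ge0$, we have $m_k>0$ and*

$$|\xi_k-m_k|\le\eta m_k,\qquad(1-\eta)m_k\le m_{k+1}\le(1-\tfrac12\zeta\ell h)m_k. \tag{17}$$

Assume the first inequality up to index $k$ and the second up to index $k-1$. Then $0<\mu_k\le(1+\eta)/(1-\eta)<2$ and $\sum_{j\le k}\xi_j=O(\varepsilon/h)$. For small $\varepsilon$, all points used up to $w_{k+1}$ lie in $B$, and $\xi_k\le h$. On $B$, both $\Omega$ and its Lipschitz constant are $O(\varepsilon)$, so (7) gives $\theta_k=\zeta$.

By (9), $\Delta_k=-\ell\xi_k(F(z_k)+O(\xi_k))$. The mean value theorem and (16) give

$$\zeta\ell h\xi_k\le m_k-m_{k+1}\le\tfrac52\zeta\ell h\xi_k.$$

This proves the second part of (17) at index $k$.

Put $\xi_{-1}=0$. The induction hypothesis gives $\xi_{k-1}/\xi_k\le(1+\eta)/(1-\eta)^2\le1+b/2$. Hence

$$D_k:=(1+\beta_k)\xi_k-\beta_{k-1}\xi_{k-1}\ge b\xi_k/2.$$

By (6), $s_k=-\ell D_ku_k$ with $u_k=F(z_{k+1})+O(\xi_k)$. Moreover, $\gamma_k=\varepsilon A_ks_k$, where the average $A_k$ of $DF$ over $[w_k,w_{k+1}]$ satisfies $A_k=DF(z_{k+1})+O(h\xi_k)$.

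By (15), $\nabla_uM=O(h)$ within distance $O(h)$ of $(e_1,J)$. For $h$ small enough, it follows that

$$|\zeta M(u_k,A_k)-m_{k+1}|=O(h\xi_k)\le\eta m_{k+1}.$$

The uncapped parameter is $M(u_k,A_k)/\varepsilon\in(0,2)$, so the cap is inactive. Thus $\xi_{k+1}=\zeta M(u_k,A_k)$, which completes the induction.

By (17), the steps decay geometrically. Hence $z_k$ converges R-linearly to a point of $B$, where $\|\Omega\|\ge\varepsilon(1-h)>0$. □

### 4.3. Sharpness of the conditions on the floor

The examples here are weighted rotations $\Omega(z)=\lambda(z)\,iz$ with $\lambda>0$. They are pseudomonotone, and their only zero is $0$. With $\xi_k=\tau_k\lambda(z_k)$, Step 3 reads

$$\tilde z_k=z_k\left(1-\ell\,\frac{\xi_k^2+i\xi_k}{1+\xi_k^2}\right). \tag{18}$$

**Lemma 4.3.** *Let Assumption 3.2 hold, and suppose that the rule satisfies $\Phi(c')=0<\Phi(c'')$ for some $c',c''\in[-1,0)$. If $\sum\delta_k^2<\infty$, there is a planar problem satisfying Assumption 3.1 on which an infinite run of Algorithm 1 converges to a non-solution. If $\sum\delta_k<\infty$, then $Q$ can be taken to be a half-plane with the solution in its interior.*

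*Proof.* We prescribe the orbit first, and then fit $Q$ and $\Omega$ to it.

Define $\eta\in(0,1)$ by $\eta^{-4}=1+b/2$, and put

$$m_k=\max\Big\{\eta^k,\ \sup_{j\ge1}\eta^{|k-j|-1}\delta_j\Big\}.$$

Then $m_0=1$, $\eta\le m_{k+1}/m_k\le\eta^{-1}$, and $\delta_k/\eta\le m_k\le1/\eta$ for $k\ge1$. Bounding the supremum by a sum shows that $\sum m_k^2<\infty$, and that $\sum m_k<\infty$ if $\sum\delta_k<\infty$.

Let $\varepsilon>0$ be small, and put $\xi_k=\varepsilon m_k$. Take $h_k=\varepsilon\eta^k$ for the first assertion and $h_k=\varepsilon$ for the second. In both cases,

$$\sum\xi_k(\xi_k+h_k)=O(\varepsilon^2).$$

All estimates below are uniform in $k$ as $\varepsilon\to0$.

Starting from $z_{-1}=z_0=1$, define

$$a_k=\arcsin\frac{h_k}{|z_k|},\qquad\varphi_k=\arg z_k+a_k,$$

$$d_k=\frac{\ell\xi_k(\xi_k|z_k|\cos a_k+h_k)}{1+\xi_k^2},\qquad z_{k+1}=z_k-d_ke^{i\varphi_k}.$$

As long as $|z_k-1|\le1/2$, we have $0<d_k\le3\xi_k(\xi_k+h_k)$. By induction the sequence is well defined, and

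$$\sum d_k=O(\varepsilon^2),\qquad z_k=1+O(\varepsilon^2),\qquad\varphi_k=O(\varepsilon).$$

In particular, $z_k$ converges to a nonzero point. Also $d_k=\ell\xi_k(\xi_k+h_k)(1+o(1))$. With $d_{-1}=h_{-1}=\varphi_{-1}=0$, the choice of $\eta$ gives

$$d_{k-1}\le(1+b/2)d_k,\qquad d_{k-1}h_{k-1}\le(1+b/2)d_kh_k. \tag{19}$$

***Claim 1:*** *There is a closed convex set $Q$, containing $0$ and all $z_k$, such that $z_{k+1}=\Gamma_Q(\tilde z_k)$ with $\tilde z_k$ given by (18).*

Put

$$H_k=\{z:\operatorname{Im}(e^{-i\varphi_k}z)\ge-h_k\},\qquad Q=\bigcap_{k\ge0}H_k.$$

Clearly $0\in Q$. Both $z_k$ and $z_{k+1}$ lie on $\partial H_k$, so

$$\varphi_k=\arg z_{k+1}+\arcsin(h_k/|z_{k+1}|)\ge\varphi_{k+1}.$$

The increment of $\operatorname{Im}(e^{-i\varphi_k}z_j)$ from $j$ to $j+1$ is $d_j\sin(\varphi_k-\varphi_j)$. It is nonpositive for $j<k$ and nonnegative for $j\ge k$. Hence every $z_j$ lies in every $H_k$.

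By (18),

$$e^{-i\varphi_k}(\tilde z_k-z_k)=-d_k-i\,\frac{\ell|z_k|\xi_k(\cos a_k-\xi_k\sin a_k)}{1+\xi_k^2},$$

and the imaginary part is negative. Thus $z_{k+1}$ is the projection of $\tilde z_k$ onto $H_k$. Since $z_{k+1}\in Q\subset H_k$, the claim follows.

If $h_k\equiv\varepsilon$, all the angles $\varphi_k$, $k\ge0$, coincide. Then $Q=H_0$ contains $0$ in its interior.

***Claim 2:*** *Let $w_k$ be the inertial points of this orbit, and let $u_k=w_{k+1}/|w_{k+1}|$. Then $-s_k=|s_k|u_ke^{i\chi_k}\ne0$ with $\chi_k=O(\varepsilon)$. Moreover, $w_k=u_k(A_k+iB_k)$ with real $A_k,B_k$ satisfying*

$$0<B_k\le|s_k|,\qquad\tfrac12|s_k|\le A_k-|w_{k+1}|\le|s_k|.$$

By (6) and (19), $-s_k=D_k+O(\varepsilon d_k)$, where

$$D_k=(1+\beta_k)d_k-\beta_{k-1}d_{k-1}\ge bd_k/2.$$

Since $u_k=1+O(\varepsilon^2)$ and $w_k=w_{k+1}-s_k$, this proves everything except $B_k>0$. For that, expand $w_k=z_k+\beta_{k-1}\Delta_{k-1}$ and $w_{k+1}=z_k+(1+\beta_k)\Delta_k$ to obtain

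$$\begin{aligned}|w_{k+1}|B_k=\operatorname{Im}(w_k\bar w_{k+1})={}&(1+\beta_k)d_kh_k-\beta_{k-1}d_{k-1}h_{k-1}\\&+\beta_{k-1}(1+\beta_k)d_{k-1}d_k\sin(\varphi_{k-1}-\varphi_k).\end{aligned}$$

The first line on the right is positive by (19), and the second is nonnegative. This proves the claim.

In particular, $|w_k|-|w_{k+1}|\ge|s_k|/2$. We now take

$$\Omega(z)=\frac\varepsilon\zeta\,\Lambda(|z|)\,iz.$$

Here $\Lambda$ interpolates linearly between values $\Lambda(|w_k|)=\lambda_k$, with $\lambda_0=1$. It is extended continuously by constants outside $[\lim|w_k|,1]$.

***Claim 3:*** *The values $\lambda_k$ can be chosen so that $\eta\le\Lambda\le\eta^{-1}$, $\Lambda$ is $O(1)$-Lipschitz, and*

$$r_k\Phi(c_k)=m_{k+1}/\Lambda(|z_{k+1}|)\qquad(k\ge0). \tag{20}$$

Suppose that $\lambda_0,\dots,\lambda_k$ have been chosen. For $c$ between $c'$ and $c''$, put

$$\vartheta=\chi_k+\arccos(-c),\qquad\lambda_{k+1}=\lambda_k\,\frac{A_k+B_k\tan\vartheta}{|w_{k+1}|}.$$

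Since $c',c''<0$, the quantity $\cos\vartheta$ is bounded below by a positive constant. For every such choice of $c$, Claim 2 gives $\lambda_{k+1}/\lambda_k=1+O(|s_k|)$. As $\sum|s_k|=O(\varepsilon^2)$ and $|w_k|-|w_{k+1}|\ge|s_k|/2$, both bounds on $\Lambda$ follow. Furthermore,

$$\gamma_k=\frac\varepsilon\zeta\,i(\lambda_{k+1}w_{k+1}-\lambda_kw_k)=\frac{\varepsilon\lambda_kB_k}{\zeta\cos\vartheta}\,u_ke^{i\vartheta}.$$

Hence $c_k=c$ and $r_k\ge\zeta\cos\vartheta/(\varepsilon\lambda_k)$.

The modulus decreases along $[z_k,w_{k+1}]$, so $|z_{k+1}|\ge|w_{k+1}|$. The value $\Lambda(|z_{k+1}|)$ is therefore determined by $\lambda_0,\dots,\lambda_{k+1}$, and both sides of (20) are continuous in $c$. The right side lies in $(0,\eta^{-2}]$. The left side is zero at $c'$, and at $c''$ it is at least a positive constant times $1/\varepsilon$. For small $\varepsilon$, the intermediate value theorem gives (20). This proves the claim.

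It remains to check that Algorithm 1 follows the prescribed orbit. We have $\mu_0=1=m_0/\Lambda(|z_0|)$. The right side of (20) lies in $[\delta_{k+1},2]$, so neither the floor nor the cap changes it. Inductively, therefore, $\mu_k=m_k/\Lambda(|z_k|)$.

The map $\Omega$ is globally $O(\varepsilon)$-Lipschitz and vanishes at $0$, so (7) gives $\theta_k=\zeta$. The quantity $\xi_k$ in (18) is then $\varepsilon m_k$, as prescribed, and Claim 1 gives the next iterate. □

*Proof of necessity in Theorem 3.8.* Suppose first that $0\in Z$ and $\sum\delta_k^2<\infty$. Take $Q=\mathbb C$ and the standard rotation $\Omega(z)=iz$, with $z_0\ne0$. Every $c_k$ is zero, so $\tau_k\le\zeta\delta_k$ for $k\ge1$. By (18),

$$|z_{k+1}|^2=|z_k|^2\left(1-\ell(2-\ell)\frac{\tau_k^2}{1+\tau_k^2}\right).$$

The infinite product of these factors is positive, so the run is infinite and does not converge to $0$. This settles both parts when $0\in Z$.

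Suppose next that $Z\ne\emptyset$ and $0\notin Z$. Continuity of $\Phi$ on $[-1,0]$ provides $c',c''$ as in Lemma 4.3. The first assertion of that lemma settles (a), and the second settles (b). □

## 5. Conclusions

Theorem 3.6 of [1] fails in every dimension $n\ge2$, even for smooth strongly pseudomonotone maps and for runs whose spectral parameters are all positive. The failure survives small perturbations of the map and of the starting points.

Under Assumption 3.2, Theorem 3.8 identifies all prescribed floors that restore convergence for the rules of Definition 3.3. For example, take the absolute value of the NISPM parameter and $\delta_k=k^{-a}$ with $a\ge0$. The method is convergent for arbitrary convex constraints exactly when $a\le1/2$. With square-summable inertia, it is convergent on problems with an interior solution exactly when $a\le1$.

Two cases remain undecided for rules that vanish only at obtuse angles: whether $\sum\delta_k=\infty$ suffices when $Q$ is polyhedral and all solutions lie on its boundary, and whether it suffices for interior solutions when the inertia is not square-summable.

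## References

[1] A.M. Awwal, P. Kumam, M.Y. Waziri, L. Wang, A.M. Bappah, A. Ishaku, New inertial-based spectral projection method for solving system of nonlinear equations with convex constraints, Filomat 36 (2022) 4553–4562.

[2] J. Barzilai, J.M. Borwein, Two-point step size gradient methods, IMA Journal of Numerical Analysis 8 (1988) 141–148.

[3] Y.H. Dai, M. Al-Baali, X. Yang, A positive Barzilai–Borwein-like stepsize and an extension for symmetric linear systems, in Numerical Analysis and Optimization, Springer, 2015, 59–75.

[4] L. Zhang, W. Zhou, Spectral gradient projection method for solving nonlinear monotone equations, Journal of Computational and Applied Mathematics 196 (2006) 478–484.

[5] M.V. Solodov, B.F. Svaiter, A globally convergent inexact Newton method for systems of monotone equations, in Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Springer, 1998, 355–369.

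[6] Z. Yu, J. Lin, J. Sun, Y. Xiao, L. Liu, Z. Li, Spectral gradient projection method for monotone nonlinear equations with convex constraints, Applied Numerical Mathematics 59 (2009) 2416–2423.

[7] W. La Cruz, J.M. Martínez, M. Raydan, Spectral residual method without gradient information for solving large-scale nonlinear systems of equations, Mathematics of Computation 75 (2006) 1429–1448.

[8] K. Hamiss, M. Alshahrani, M.N. Syed, Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity, arXiv:2605.15570 (2026).

[9] O. Burdakov, Y.H. Dai, N. Huang, Stabilized Barzilai–Borwein method, Journal of Computational Mathematics 37 (2019) 916–936.

[10] P.D. Khanh, P.T. Vuong, Modified projection method for strongly pseudomonotone variational inequalities, Journal of Global Optimization 58 (2014) 341–350.

[11] Y.-G. Hsieh, F. Iutzeler, J. Malick, P. Mertikopoulos, Explore aggressively, update conservatively: stochastic extragradient methods with variable stepsize scaling, Advances in Neural Information Processing Systems 33 (2020).

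[12] H.H. Bauschke, J.M. Borwein, On projection algorithms for solving convex feasibility problems, SIAM Review 38 (1996) 367–426.
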